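\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{definition}{\bf Definition}
\renewcommand\qedsymbol{$\blacksquare$}
\newcommand{\VA}{\mathcal{V}_A}
\newcommand{\VB}{\mathcal{V}_B}
\newcommand{\EA}{\mathcal{E}_A}
\newcommand{\GA}{\mathcal{G}_A}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Identifiability of embedded networks:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns Excitation and Measurement Patterns (EMPs) for a subnetwork that is well posed and stable both in isolation and inside a larger network. A theorem of Mapurunga, Gevers and Bazanella asserts that an EMP valid in isolation stays valid after embedding if the paths that leave the subnetwork and return to it are absent or known. We prove this by a single subtraction when ``known'' covers every such path, including those that also use edges of the subnetwork. The original proof assumes only that the portions outside the subnetwork are known. Under that reading the theorem is false, as an acyclic network with nine nodes shows. We prove that, if the outside network is well posed too, the subnetwork is then still generically determined up to finitely many possibilities, and uniquely if each outside portion runs from a measured node to an excited node.
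\end{abstract}

\section{Introduction}

The subject of this note is the identification of one part of a dynamic network. We use the framework of \cite{vdh}, in which the nodes of a digraph carry signals and its edges carry transfer functions, called modules. An Excitation and Measurement Pattern (EMP) lists the excited and the measured nodes. It is valid if the resulting data generically determine the modules, in the sense of \cite{hgb}.

Valid EMPs have been characterized for trees in \cite{bgh}, for loops in \cite{loops}, and for parallel paths networks in \cite{mgb}. To use such results inside a larger network, one needs to know when validity survives embedding. The main theorem of Mapurunga, Gevers and Bazanella \cite[Theorem V.1]{mgb} offers two sufficient conditions: 1) no path leaves the subnetwork and comes back to it, or 2) all paths that do so are known. Their proof, the only one we know, inverts a block matrix, examines the entries of a Schur complement, and then treats the second condition separately.

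A related line of work concerns local identifiability. Legat and Hendrickx \cite{lh} characterized it by the rank of a Jacobian, and Hansson, Galv\~ao da Mata and Andersen \cite{hma} formulated it as finiteness of the set of solutions. Hansson \cite{hansson} showed that it does not imply global identifiability, using two networks with loops whose equations reduce to a quadratic.

Our first contribution is a proof of a few lines that handles both conditions at once. The embedded response minus the isolated response is the sum over the paths that leave and return. If this sum is zero or known, one subtracts it.

The scope of this proof needs to be stated plainly. It gives condition 1 in full. It gives condition 2 when \emph{every} path that leaves and returns is known, including its edges inside the subnetwork. The proof and the example in \cite{mgb} use a weaker hypothesis, namely that the portions outside the subnetwork are known. We do not prove that version, because it is false. Our counterexample rests on a quadratic equation, like those of \cite{hansson}, but it is acyclic, and its second solution is created by attaching one known path to an identifiable network. Under the weaker hypothesis, and with the invertibility assumptions implicit in \cite{mgb}, we prove instead that the ambiguity is generically finite. We also show that it disappears under a condition on the endpoints of the outside portions, which holds in both applications of condition 2 made in \cite{mgb}.

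Section~\ref{sec:def} fixes the notation. Section~\ref{sec:iso} separates the two readings of condition 2 and gives the counterexample. Section~\ref{sec:main} contains the short proof, followed by the result for the weaker hypothesis and an illustration.

\section{Definitions, Notations and Preliminaries}\label{sec:def}

A network on a digraph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ without self-loops is given by
\[
 w = G(z)w + Br, \qquad y = Cw .
\]
The module $G_{ji}(z)$ is a real rational function, equal to zero unless $i\to j$ is an edge. The selection matrices $B$ and $C$ pick the excited nodes $\mathcal{B}$ and the measured nodes $\mathcal{C}$, and the pair $(\mathcal{B},\mathcal{C})$ is the EMP. The data consist of
\[
 M = CTB, \qquad \text{where } T=(I-G)^{-1}.
\]
We call $G$ \emph{admissible} if it satisfies the standing assumptions of \cite{mgb}: $G$ is proper, and $T$ exists and is proper and stable. A tilde marks the quantities attached to a second matrix $\tilde G$ on the same digraph.

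As in \cite{hgb}, a parametrization gives each module its own real parameters, among them a free gain. Constant modules are a special case. \emph{Generically} means for every parametrization and almost all parameter values that give admissible networks. Since the gains are free, a nonzero polynomial in the modules is generically nonzero.

\begin{definition}\label{def:valid}
An EMP is \textbf{valid} if, generically, the only admissible $\tilde G$ with $\tilde M=M$ is $G$.
\end{definition}

A \emph{path} may repeat nodes and edges, and its \emph{gain} is the product of its modules. By the rule of matrix multiplication, $[G^k]_{ji}$ is the sum of the gains of the paths of length $k$ from $i$ to $j$. Reading transfer functions as sums over paths is classical; see \cite{mason}, and \cite{hgb} for its use in identifiability.

\section{Isolated versus embedded}\label{sec:iso}

Split the nodes into $\VA$ and $\VB=\mathcal{V}\setminus\VA$, and let $\GA=(\VA,\EA)$ be the subdigraph induced by $\VA$. Write
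\[
 G=\begin{bmatrix} G_A & G_{AB}\\ G_{BA} & G_B\end{bmatrix},
 \qquad T_A=(I-G_A)^{-1}.
\]
The isolated subnetwork is a network in its own right, so the true $G$ and $G_A$ are both assumed admissible. The EMP lies in $\VA$, and from now on $B$ and $C$ select from $\VA$. The embedded and the isolated responses are
\[
 M=CT_{AA}B \quad\text{and}\quad M_A=CT_AB,
\]
where $T_{AA}$ is the block of $T$ indexed by $\VA$.

\begin{definition}
A \textbf{return path} is a path that starts in $\VA$, visits $\VB$, and ends in $\VA$. It is an \textbf{excursion} if only its first and last nodes are in $\VA$.
\end{definition}

\begin{definition}
Suppose that some paths are declared known. A \textbf{candidate} is an admissible $\tilde G$ such that $\tilde M=M$ and each known path has the same gain in $\tilde G$ as in $G$. The EMP is \textbf{valid for the embedded} $\GA$ if, generically, every candidate has $\tilde G_A=G_A$. It is \textbf{valid for the isolated} $\GA$ if Definition~\ref{def:valid} holds on the digraph $\GA$ alone.
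\end{definition}

If a known path is understood as one whose individual modules are all known, then there are fewer candidates. Our theorems and our counterexample apply with either meaning.

Condition 2 of \cite{mgb} can be read as saying that all return paths are known, or only that all excursions are known. The second reading is the one used there. The next example shows that it does not suffice.

\medskip
\noindent{\bf Example 1}

Let $\VA=\{1,\dots,8\}$, $\mathcal{B}=\{1,2,3,4\}$, $\mathcal{C}=\{5,6,7,8\}$, and, in $2\times2$ blocks,
\[
 G_A=\begin{bmatrix}
 0&0&0&0\\ R&0&0&0\\ U&0&0&0\\ 0&W&L&0
 \end{bmatrix},
\]
where $R$ and $L$ are diagonal and $U$ and $W$ are full. Add a ninth node and two known edges $3\to9\to5$. They form the only excursion, whose gain is $h=G_{59}G_{93}$. With $E=\diag(1,0)$, summing over paths gives
\begin{equation}\label{eq:M}
 M=\begin{bmatrix}
 U+hER & hE\\ L(U+hER)+WR & W+hLE
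 \end{bmatrix}.
\end{equation}
The isolated response is the case $h=0$.

We find all networks with the same $h$ and $M$. Put $\tilde L=L+\Lambda$ and $\tilde R=R+N$, where $\Lambda=\diag(\lambda_1,\lambda_2)$ and $N=\diag(\nu_1,\nu_2)$. The diagonal blocks of \eqref{eq:M} are unchanged exactly when
\[
 \tilde U=U-hEN, \qquad \tilde W=W-h\Lambda E .
\]
The lower left block is then unchanged exactly when
\begin{equation}\label{eq:bil}
 \Lambda U+WN=h\Lambda EN .
\end{equation}
The entries $(1,2)$, $(2,2)$ and $(2,1)$ of \eqref{eq:bil} read
\[
 \nu_2=-\frac{U_{12}}{W_{12}}\lambda_1,\quad
 \lambda_2=-\frac{W_{22}}{U_{22}}\nu_2,\quad
 \nu_1=-\frac{U_{21}}{W_{21}}\lambda_2 .
\]
Thus $\lambda_1$ determines everything, and $\nu_1=-\kappa\lambda_1$ with $\kappa=U_{12}U_{21}W_{22}/(W_{12}W_{21}U_{22})$. The remaining entry of \eqref{eq:bil} becomes
\begin{equation}\label{eq:quad}
 \lambda_1\,(U_{11}-\kappa W_{11}+h\kappa\lambda_1)=0 .
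\end{equation}
Generically all modules are nonzero and $U_{11}\neq\kappa W_{11}$.

For $h=0$, equation \eqref{eq:quad} forces $\lambda_1=0$. Hence the EMP is valid for the isolated $\GA$.

For $h\ne0$, equation \eqref{eq:quad} has a second, nonzero root. If the modules are constants, this root gives another constant network, which is admissible because the digraph is acyclic. This happens for almost all values of the constants. Hence \emph{the EMP is not valid for the embedded $\GA$, although every module outside $\GA$ is known}.

For a numerical instance, let $G_{59}=G_{93}=1$ and let $J$ be the $2\times 2$ matrix of ones. The two choices
\[
 (R,L,U,W)=(2I,\,I,\,J,\,J+E),\quad (I,\,2I,\,J+E,\,J)
\]
both give
\[
 M=\begin{bmatrix} J+2E & E\\ 3J+4E & J+2E\end{bmatrix}.
\]

Requiring delays does not help. Let $(d_1,\dots,d_9)=(0,0,1,1,3,3,4,4,2)$, and multiply the constant on each edge $i\to j$ by $z^{d_i-d_j}$. All modules of both networks become stable and strictly proper. The responses remain equal, since each $T_{ji}$ is multiplied by $z^{d_i-d_j}$.

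\section{Main result}\label{sec:main}

\subsection{Absent or known return paths}

The following is \cite[Theorem V.1]{mgb}, with condition 2 applied to all return paths. The set $\VA$ need not be connected.

\begin{theorem}\label{th:main}
Let $G$ and $G_A$ be admissible, and consider an EMP that is valid for the isolated $\GA$. It is valid for the embedded $\GA$ under either of the following conditions.
\begin{enumerate}
 \item There is no return path.
 \item Every return path is known.
\end{enumerate}
\end{theorem}

\begin{proof}
For an indeterminate $s$, expand as a formal series
\begin{align*}
 D(s)&=[(I-sG)^{-1}]_{AA}-(I-sG_A)^{-1}\\
     &=\sum_{k\ge0}s^k\big([G^k]_{AA}-G_A^k\big).
\end{align*}
The coefficient of $s^k$ sums the gains of the return paths of length $k$. Under either condition, every candidate therefore has the same rational matrix $D(s)$. Setting $s=1$ in $(I-s\tilde G_A)^{-1}=[(I-s\tilde G)^{-1}]_{AA}-D(s)$, whose right side has no pole there, gives
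\[
 \tilde T_A=T_A+(\tilde T_{AA}-T_{AA}).
\]
The right side is proper and stable, so $\tilde G_A$ is admissible. Multiplying by $C$ and $B$ gives $\tilde M_A=M_A+(\tilde M-M)=M_A$. By validity in isolation, generically $\tilde G_A=G_A$.
\end{proof}

The proof needs no block inversion, and it does not require $I-G_B$ to be invertible.

\subsection{Known excursions}

Nothing below is needed for Theorem~\ref{th:main}. We now examine what the weaker reading of condition 2 does imply.

Suppose that $I-G_B$ is invertible, as is done in \cite{mgb}. Substituting $w_B=(I-G_B)^{-1}G_{BA}w_A$ in the network equations gives the Schur complement formula used there:
\begin{equation}\label{eq:schur}
\begin{aligned}
 T_{AA}&=(I-G_A-H)^{-1},\\
 H&=G_{AB}(I-G_B)^{-1}G_{BA}.
\end{aligned}
\end{equation}
The coefficients of the series $G_{AB}(I-sG_B)^{-1}G_{BA}$ sum the gains of the excursions. Hence $H$ is known when the excursions are, and $H_{ji}=0$ unless an excursion runs from $i$ to $j$.

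The argument in \cite{mgb} concludes from $G_A=I-T_{AA}^{-1}-H$. This is the step that fails in Example 1. The formula needs all of $T_{AA}$, whereas the data contain only the submatrix $M$. Validity in isolation cannot supply the rest, because $G_A+H$ need not have the zero pattern of $G_A$.

To state a replacement, we enlarge the two sets of the EMP:
\begin{itemize}
 \item $\mathcal{B}^+$ consists of $\mathcal{B}$ and the nodes of $\VA$ at which no path containing an edge of $\EA$ starts;
 \item $\mathcal{C}^+$ consists of $\mathcal{C}$ and the nodes of $\VA$ at which no path containing an edge of $\EA$ ends.
\end{itemize}

\begin{theorem}\label{th:exc}
Restrict the true network and the candidates to those for which $G$ and $G_A$ are admissible and $I-G_B$ is invertible. Consider an EMP that is valid for the isolated $\GA$, and suppose that every excursion is known.
\begin{enumerate}
 \item[(a)] Generically, the candidates give only finitely many matrices $\tilde G_A$.
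 \item[(b)] If every excursion starts in $\mathcal{C}^+$ and ends in $\mathcal{B}^+$, then the EMP is valid for the embedded $\GA$.
\end{enumerate}
\end{theorem}

Part (a) follows the Jacobian approach of \cite{lh,hma}. It uses the Jacobian criterion \cite[Ch.~VIII, \S5]{lang}: if $F$ is a field of characteristic zero and $f_1,\dots,f_q\in F(x_1,\dots,x_q)$ have a nonzero Jacobian determinant, then each $x_e$ is algebraic over $F(f_1,\dots,f_q)$. Part (b) removes a known feedback, as in indirect closed-loop identification \cite{ljung}.

\begin{proof}
(a) Let $x=(x_1,\dots,x_q)$ be the modules of $G_A$ and let $u$ be the other modules, all regarded as indeterminates. Then $M(x,0)$ is the isolated response. Its Jacobian in $x$ has rank $q$ at some real point. Otherwise, on the open set where the rank is maximal, the constant rank theorem would give a curve through every point along which $M(x,0)$ is constant. This would contradict validity in isolation for constant modules.

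So some $q\times q$ minor of $\partial M/\partial x$ is nonzero at a point with $u=0$, and is therefore a nonzero rational function of $(x,u)$. By \eqref{eq:schur}, the entries of $M$ lie in $F(x)$, where $F$ is generated over $\mathbb{R}$ by the entries of $H(u)$. After clearing denominators, the Jacobian criterion gives for each $e$ an identity in $(x,u)$,
\[
 \sum_{k=0}^{m_e} c_{e,k}(M,H)\,x_e^k=0,
\]
where the $c_{e,k}$ are real polynomials and $c_{e,m_e}(M,H)$ is a nonzero rational function of $(x,u)$. Generically this leading coefficient is nonzero at the true network. Every candidate has the same $M$ and $H$, so its module $\tilde x_e$ is a root of one fixed nonzero polynomial over the field $\mathbb{R}(z)$. There are finitely many such roots.

(b) Let $B^+$ and $C^+$ select $\mathcal{B}^+$ and $\mathcal{C}^+$, and put
\[
 M^+=C^+T_{AA}B^+,\qquad M_A^+=C^+T_AB^+ .
\]
Take $i\in\mathcal{B}^+$ and $j\in\mathcal{C}^+$. Either $T_{ji}$ is an entry of $M$, or no path from $i$ to $j$ uses an edge of $\EA$. In the second case $[(G_A+H)^k]_{ji}=[H^k]_{ji}$ for all $k$, so $T_{ji}$ is the value of $[(I-sH)^{-1}]_{ji}$ at $s=1$. Hence all candidates share $M^+$.

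By the hypothesis on the endpoints, $H=B^+KC^+$, where $K$ is a submatrix of $H$ and is therefore known. From \eqref{eq:schur} we have $T_{AA}=T_A+T_{AA}HT_A$, and so
\[
 M^+=(I+M^+K)M_A^+ .
\]
This implies $(I+M^+K)(I-M_A^+K)=I$. Thus $I+M^+K$ is invertible, and all candidates share $M_A^+=(I+M^+K)^{-1}M^+$. In particular they share its submatrix $M_A$, which generically determines $G_A$.
\end{proof}

Example 1 shows that ``finitely many'' in (a) cannot be replaced by ``one''. Part (b) gives a design rule for known excursions: starting from an EMP that is valid in isolation, it is enough to measure the first node and excite the last node of each excursion.

The proof is unchanged if some known edges between nodes of $\VA$ are left out of $\EA$. One counts them as excursions of length one and adds their modules to $H$.

\medskip
\noindent{\bf Example 2}

Condition 2 is applied twice to the ten-node network of \cite[Example 2]{mgb}. The first time, $\VA=\{1,2,3,4\}$, $\mathcal{B}=\{1,3\}$ and $\mathcal{C}=\{2,3,4\}$. The only excursion is $4\to5\to6\to3$, which runs from a measured node to an excited node.

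The second time, $\VA=\{1,2,6,7,8,9,10\}$ and $\mathcal{C}=\{1,2,6\}$. Every edge to be identified starts in $\{7,8,9,10\}$, and every other edge has both ends in $\{1,\dots,6\}$. All excursions therefore start and end in $\{1,2,6\}$. These three nodes are measured. They also belong to $\mathcal{B}^+$, since no edge to be identified can be reached from them.

Theorem~\ref{th:exc}(b) thus justifies both applications.

\section{Conclusion}

When the return paths of a subnetwork are absent or all known, subtracting them from the embedded response gives the isolated response, and validity of an EMP carries over at once. Knowing only the excursions is not enough, so the main theorem of \cite{mgb} does not hold under that reading. Under the assumptions of Theorem~\ref{th:exc}, the remaining ambiguity is generically finite, and it is removed by measuring where the excursions start and exciting where they end.

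\begin{thebibliography}{99}

\bibitem{vdh}
P.~M.~J. Van den Hof, A.~Dankers, P.~S.~C. Heuberger, and X.~Bombois, ``Identification of dynamic models in complex networks with prediction error methods: Basic methods for consistent module estimates,'' \emph{Automatica}, vol.~49, no.~10, pp.~2994--3006, 2013.

\bibitem{hgb}
J.~M. Hendrickx, M.~Gevers, and A.~S. Bazanella, ``Identifiability of dynamical networks with partial node measurements,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~6, pp.~2240--2253, 2019.

\bibitem{bgh}
A.~S. Bazanella, M.~Gevers, and J.~M. Hendrickx, ``Network identification with partial excitation and measurement,'' in \emph{Proc. 58th IEEE Conf. Decision and Control}, 2019, pp.~5500--5506.

\bibitem{loops}
E.~Mapurunga, M.~Gevers, and A.~S. Bazanella, ``Necessary and sufficient conditions for the identifiability of isolated loops,'' \emph{IEEE Control Syst. Lett.}, vol.~6, pp.~2276--2281, 2022.

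\bibitem{mgb}
E.~Mapurunga, M.~Gevers, and A.~S. Bazanella, ``Extending identifiability results from isolated networks to embedded networks,'' arXiv:2402.14144, 2024. All references are to the arXiv text.

\bibitem{lh}
A.~Legat and J.~M. Hendrickx, ``Local network identifiability with partial excitation and measurement,'' in \emph{Proc. 59th IEEE Conf. Decision and Control}, 2020, pp.~4342--4347.

\bibitem{hma}
A.~Hansson, J.~V. Galv\~ao da Mata, and M.~S. Andersen, ``Informativity and identifiability for identification of networks of dynamical systems,'' arXiv:2602.20107, 2026.

\bibitem{hansson}
A.~Hansson, ``Generic local identifiability does not imply generic global identifiability in linear dynamic networks,'' arXiv:2610.18228, 2026.

\bibitem{mason}
S.~J. Mason, ``Feedback theory: Further properties of signal flow graphs,'' \emph{Proc. IRE}, vol.~44, no.~7, pp.~920--926, 1956.

\bibitem{lang}
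S.~Lang, \emph{Algebra}, rev. 3rd ed. Springer, 2002.

\bibitem{ljung}
L.~Ljung, \emph{System Identification: Theory for the User}, 2nd ed. Prentice Hall, 1999.

\end{thebibliography}

\end{document}
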